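\documentclass[aps,pre]{revtex4}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\scav}{s_{\rm cav}}
\newcommand{\sring}{s_{\rm ring}}

\begin{document}

\title{Gallager and biased Sourlas codes of large degree:\\ when the random graph is optimal and when short cycles beat it}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The cavity method describes a sparse code on a random graph. We ask whether another graph with the same numbers of bits, checks and edges can do better. We assume that the average degrees are integers, that the check degree $K$ is large but finite, and that the bit degree lies between $4$ and $K^2$. Each bit receives an initial bias $m$ from a symmetric channel with bounded log-likelihood ratio. The answer depends on $\rho=\E[m^2(1-m^2)]/\E[(1-m^2)^2]$. For $\rho<2$, the entropy of the high-noise cavity solution is a lower bound on the conditional entropy of every such code, at every block length. For $\rho>2$, regular graphs with planted short cycles violate this bound at rates above capacity. For Gallager codes on the binary symmetric channel under optimal decoding, the two cases are separated by the rate $R_*=0.5577\ldots$. Below $R_*$, random regular codes have exactly the best threshold among all codes of the same design rate and parity-check density. Above $R_*$, codes with short cycles have a strictly better threshold than every locally tree-like regular family.
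\end{abstract}

\maketitle

\section{Introduction}

A noisy channel can be used reliably at any rate below its capacity \cite{Shannon}. Many practical codes approach this limit with parity checks that each involve only a few bits. Sourlas observed that such a code is a spin glass \cite{Sourlas}, and replica calculations later showed that Shannon's bound is recovered at finite rate when the number $K$ of bits in a check diverges \cite{KS}. Huang and Zhou \cite{HZ} rederived these results with the cavity method. They noted that many-body interactions need an initial bias, and they combined interactions of different orders in search of an optimal code at finite connectivity.

These calculations take the graph to be random, whereas a designer may choose any graph. The natural counterpart of Shannon's bound at finite connectivity is the best performance over all graphs with given numbers of bits, checks and edges. Does the cavity method compute this optimum, or only the performance of a typical graph?

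For random graphs the cavity prediction is well understood. Interpolation gives one inequality \cite{Montanari}, and equality has been proved for several ensembles \cite{GMU,CKPZ}. The area theorem \cite{MMRU} gives a converse that relies on tree-like neighborhoods, and polymer expansions justify the Bethe free energy on random instances at high noise \cite{MV}. Less is known for arbitrary graphs. Gallager's converse \cite{Gallager} and its refinements \cite{BKLM,SU,WS} estimate the entropy of the syndrome from single checks or small groups of checks, and they do not meet the cavity value. Recent capacity-achieving constructions let the degrees grow \cite{Uncoupled} or use punctured bits \cite{Kasai}, so they do not address the question. For ferromagnets the Bethe approximation is a bound on every graph \cite{Ruozzi}, but that proof needs log-supermodularity, which a spin glass lacks.

In this paper we answer the question for large finite $K$, for the high-noise cavity solution, and for channels with bounded log-likelihood ratio. The answer depends on one channel parameter $\rho$. If $\rho<2$, no graph has a smaller conditional entropy than the cavity value. If $\rho>2$, a cycle through a suitable odd number of checks lowers the entropy.

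The consequence is sharpest for Gallager's low-density parity-check codes on the binary symmetric channel (BSC). At rates below $R_*\approx0.5577$ and large $K$, we obtain the exact optimal threshold for a given parity-check density. At rates above $R_*$, we construct regular codes that are decoded reliably at noise levels where random regular codes fail, as do all regular codes of growing girth. The gain is exponentially small in $K$, as is the whole gap to Shannon's bound. All statements concern optimal decoding.

Two ingredients have close precedents. Polymer expansions for codes were used in Refs.~\cite{KM,MV}. The correction to a Bethe free energy due to one cycle was computed with replicated transfer matrices in studies of finite-size effects \cite{WM,Ferrari,LMR}. We need an expansion that remains a valid inequality on graphs where it diverges, and a rigorous estimate of the cycle correction that is uniform in the length of the cycle.

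Section~\ref{sec:model} defines the model. Section~\ref{sec:cavity} compares an arbitrary graph with the cavity solution. The theorems are stated, proved and discussed in Sec.~\ref{sec:results}, and Sec.~\ref{sec:con} lists what remains open.

\section{Model}\label{sec:model}

The message $\xi\in\{\pm1\}^N$ is uniform. Each bit is observed once through a memoryless symmetric channel, and its \emph{initial bias} $m_i$ is the conditional mean of $\xi_i$ given this observation. The $m_i$ are independent copies of a symmetric variable $m$. A code $G$ consists of $M$ checks, each a set $\partial a$ of bits. The coupling $\prod_{i\in\partial a}\xi_i$ is sent through a BSC of flip rate $p'$ and received as $J_a$. We write $t=1-2p'$ and measure the code by the conditional entropy, in nats,
\[
S(G)=H(\xi\mid m,J).
\]

Two cases are of particular interest. In both, $m=\pm(1-2p)$.
\begin{itemize}
\item For $p'=p$ we have an irregular Sourlas code on a BSC, in which one-body interactions supply the initial bias for the many-body ones.
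\item For $p'=0$, $S(G)$ is the conditional entropy of a uniform codeword of the Gallager code with checks $G$, sent through a BSC of flip rate $p$. The design rate is $R=1-M/N$.
\end{itemize}

Let $K$ and $C$ be integers. We compare all codes with
\begin{equation}\label{class}
M=NC/K\quad\text{and}\quad \sum_a|\partial a|\le NC .
\end{equation}
Such a code is \emph{regular} if every check has degree $K$ and every bit has degree $C$. The length of a cycle is its number of checks, which is half its number of edges. A sequence of graphs is \emph{locally tree-like} if it has $o(N)$ cycles of each fixed length. Put
\[
q=\E m^2,\quad r=\E m^4,\quad \lambda=\E(1-m^2)^2,\quad \rho=\frac{q-r}{\lambda},\quad \delta=q^K .
\]
We fix $\varepsilon\in(0,1/2)$ and assume throughout that
\begin{equation}\label{assume}
|m|\le\theta:=1-\varepsilon,\qquad q\ge\varepsilon,\qquad t\ge\varepsilon,\qquad 4\le C\le K^2,\qquad K\ge K_0(\varepsilon).
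\end{equation}
Then $\lambda\ge\varepsilon^2$ and $\varepsilon^2\le\rho\le\varepsilon^{-2}$. Positive constants $c$ and the constants in $O(\cdot)$ depend only on $\varepsilon$. The symbol $o(1)$ refers to $K\to\infty$, and $A$ denotes any factor $e^{o(K)}$; both are uniform under Eq.~(\ref{assume}). The symbols $o(N)$ and $o_N(1)$, and the phrase ``with high probability,'' refer to $N\to\infty$ at fixed $K$. We write $h$ for the binary entropy and
\[
\varphi(x)=\ln2-h\Bigl(\frac{1-x}2\Bigr)=\sum_{k\ge1}\frac{x^{2k}}{2k(2k-1)},\qquad s_0=\ln 2-\E\varphi(m).
\]

On the infinite regular tree, let $\mu$ be the conditional mean of a bit given all observations, after one of its checks is removed. It is the limit of belief propagation started from zero messages, which we call the high-noise solution. Let $\hat\mu$ be $t$ times a product of $K-1$ independent copies of $\mu$. With all inputs independent, set
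\[
z_{\rm bit}=\frac12\sum_{\sigma=\pm1}(1+\sigma m)\prod_{b=1}^C(1+\sigma\hat\mu_b),\qquad z_{\rm chk}=1+t\prod_{j=1}^K\mu_j .
\]
The cavity entropy has the same site and check terms as the free energy of Ref.~\cite{HZ}:
\begin{equation}\label{scav}
\scav=s_0-\frac CK\varphi(t)+\E[z_{\rm bit}\ln z_{\rm bit}]-\frac{K-1}{K}\,C\,\E[z_{\rm chk}\ln z_{\rm chk}].
\end{equation}
Induction on the depth gives $|\mu|\le\theta_1:=(1+\theta)/2$ and $|\hat\mu|\le\theta_1^{K-1}$. Thus $\mu$ differs from the initial bias by an amount exponentially small in $K$.

We use two ensembles of regular codes, both built from identical \emph{blocks}. In the \emph{random ensemble} a block is one bit. In the \emph{ring ensemble} of length $L\ge3$, a block consists of $L$ checks of degree $K$ on $L(K-1)$ bits. Cyclically consecutive checks share one bit, and there are no other overlaps. In both ensembles each bit is given enough sockets to raise its degree to $C$. The sockets are then divided uniformly at random into $M'$ further checks of degree $K$. We condition on no check containing a bit twice, an event whose probability stays bounded away from zero as $N\to\infty$. For the ring ensemble, $K_0$ may also depend on $L$.

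\section{Cavity Method on an Arbitrary Graph}\label{sec:cavity}

\subsection{A one-sided cluster expansion}

Let $U$ be a set of checks. Given $m$, the density of $J_U$ relative to the uniform law is
\[
f_U=\sum_{T\subseteq U}w(T),\qquad w(T)=\prod_{a\in T}tJ_a\prod_{i\text{ of odd degree in }T}m_i .
\]
Let $\langle\cdot\rangle$ average over $m$ and independent uniform signs $J$, and put
\[
D(U)=\langle f_U\ln f_U\rangle=|U|\ln2-H(J_U\mid m)\ge0 .
\]
The chain rule gives
\begin{equation}\label{SD}
S(G)=Ns_0-M\varphi(t)+D(G).
\end{equation}
The first two terms are Shannon's bound, so the task is to minimize $D(G)$.

Call two checks adjacent if they share a bit. Define
\[
\Phi(T)=\sum_{U\subseteq T}(-1)^{|T\setminus U|}D(U),\qquad\text{so that}\qquad D(U)=\sum_{T\subseteq U}\Phi(T).
\]
Since $D$ is additive over connected components, $\Phi(T)$ vanishes unless $T$ is connected. It depends only on the graph $G[T]$ formed by the checks of $T$ and all their bits.

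In this subsection checks have degree $K$ and bits have degree at most $K^5$. With $\Delta=K^6$, a given check then lies in at most $(e\Delta)^n$ connected sets of size $n$ and on at most $\Delta^n$ cycles of length $n$.

A bit is \emph{private} in $T$ if it lies in exactly one check of $T$. Put $\eta=1/20$. A connected set is \emph{good} if each of its connected subsets $T'$ has at least $(1-\eta)K|T'|$ private bits. Other connected sets are \emph{bad}. If $G[T]$ has $k$ independent cycles, it has $(K-1)|T|+1-k$ bits, and hence at least $(K-2)|T|+2-2k$ private ones. A connected set whose cycles are pairwise disjoint is therefore good. Write
\[
\Sigma(G)=\sum_{T\text{ good}}\Phi(T).
\]

\begin{lemma}\label{cluster}
Every good set satisfies $|\Phi(T)|\le(A\delta^{1-\eta})^{|T|}$. Moreover,
\begin{equation}\label{onesided}
D(G)\ge\Sigma(G)-\sum_{T\ {\rm bad}}\bigl(A\theta^{(1-\eta)K}\bigr)^{|T|}.
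\end{equation}
\end{lemma}

\begin{proof}
Let $g_U$ be the sum of $w(T)$ over those $T\subseteq U$ whose components are all good. We first allow arbitrary complex weights that multiply over components and satisfy $|w(T)|\le y_0^{|T|}$ on good sets, where $y_0=1/(8e\Delta^2)$.

We claim that $|g_U/g_{U\setminus a}-1|\le1/(2\Delta)$ for $a\in U$. This is Dobrushin's induction on $|U|$ \cite{Dobrushin}. Split $g_U$ according to the component $T$ that contains $a$. Removing $T$ and its neighbors deletes at most $\Delta|T|$ checks, so
\[
\Bigl|\frac{g_U}{g_{U\setminus a}}-1\Bigr|\le\sum_{n\ge1}(e\Delta y_0)^n\Bigl(1-\frac1{2\Delta}\Bigr)^{-\Delta n}\le\sum_{n\ge1}(4\Delta)^{-n}\le\frac1{2\Delta}.
\]
Hence $\ln g_U$ is analytic in the weights, $|\ln g_U|\le|U|$, and $|g_U|\le2^{|U|}$. The function
\[
\psi_T=\sum_{U\subseteq T}(-1)^{|T\setminus U|}\ln g_U
\]
is bounded by $4^{|T|}$. It vanishes if $T$ is disconnected, or if all weights involving some check of $T$ vanish.

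The true weights of good sets are at most $y^{|T|}$ in modulus, with $y=\theta^{(1-\eta)K}$. Attach to each check a complex factor of modulus at most $y_0/y$, and apply the Schwarz lemma in each factor. This gives
\begin{equation}\label{sup}
|\psi_T|\le(4y/y_0)^{|T|}.
\end{equation}
For the true weights $g_G$ is positive and has mean one over uniform $J$, so it is a probability density. Positivity of relative entropy yields
\[
D(G)\ge\langle f_G\ln g_G\rangle=\sum_T\langle f_T\psi_T\rangle .
\]
If $T$ is good, then $g_U=f_U$ for all $U\subseteq T$, and its term equals $\Phi(T)$. For bad $T$ we use Eq.~(\ref{sup}). This proves Eq.~(\ref{onesided}).

Now fix a good $T$. Let check $a$ have $k_a$ private bits in $T$, and let $b_a$ be $t$ times the product of their biases. Regard the $b_a$ as complex variables with $|b_a|\le\theta^{k_a/\sqrt K}$. Every connected $T'\subseteq T$ then has
\[
|w(T')|\le\theta^{(1-\eta)\sqrt K|T'|}\le y_0^{|T'|}.
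\]
The average of $g_T\psi_T$ over $J$ is thus analytic and bounded by $8^{|T|}$. It is even in each $b_a$ and vanishes at $b_a=0$. By the Schwarz lemma its modulus is at most $8^{|T|}\prod_a|b_a|^2\theta^{-2k_a/\sqrt K}$. Averaging over $m$ gives $|\Phi(T)|\le A^{|T|}q^{\sum_ak_a}$, which is the first assertion.
\end{proof}

On the infinite regular tree define
\[
d_n=\frac1n\sum_{T\ni a,\ |T|=n}\Phi(T),\qquad d=\sum_{n\ge1}d_n .
\]
Consider the decrease of $D$ on a large ball when the central check is removed, or all the checks of the central bit. The chain rule and martingale convergence give
\[
\sum_{T\ni a}\Phi(T)=\E[z_{\rm chk}\ln z_{\rm chk}],\qquad \sum_{T:\,i\in G[T]}\Phi(T)=\E[z_{\rm bit}\ln z_{\rm bit}].
\]
The first sum is $\sum_nnd_n$. A tree of $n$ checks has $(K-1)n+1$ bits, so double counting shows that the second is $(C/K)\sum_n[(K-1)n+1]d_n$. Therefore
\begin{equation}\label{scavd}
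\scav=s_0-\frac CK\varphi(t)+\frac CKd .
\end{equation}
For any code obeying Eq.~(\ref{class}) it follows that $S(G)-N\scav=D(G)-Md$.

\subsection{The correction due to one cycle}

Let $\gamma$ be a cycle of $G$ of length $L\ge3$. Let $G_\gamma$ be the connected covering graph whose only cycle is a copy of $\gamma$. In its universal cover, $\gamma$ unwinds into a line. Define
\begin{equation}\label{Y}
Y_\gamma=\sum_{T}\Phi(T)-\sum_{\tilde T}\Phi(\tilde T).
\end{equation}
The first sum runs over finite connected sets in $G_\gamma$ that contain all checks of $\gamma$. The second runs over finite connected sets in the universal cover whose projection to $G_\gamma$ contains all checks of $\gamma$, counted up to deck transformations over $G_\gamma$.

For regular $G$, the value of $Y_\gamma$ depends only on $L$, and we call it $\Gamma_L$. Lemma~\ref{cluster} gives $|\Gamma_L|\le(A\delta^{1-\eta})^L$.

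\begin{lemma}\label{ring}
Let $\kappa=(r-q^2)/(2\lambda)\ge0$. There is $\Lambda=(1+o(1))t^2q^{K-2}\lambda$ such that, for each fixed $L\ge 3$,
\begin{equation}\label{Gamma}
\Gamma_L=\Lambda^L\Bigl[(2\rho+\kappa)L-\frac12+(1-\rho)^L+o(1)\Bigr].
\end{equation}
If $\rho\le2-\varepsilon$, then $\Gamma_L\ge\Lambda^L/2$ for all $L\ge3$ simultaneously.
\end{lemma}

\begin{proof}
\emph{Reduction to a ring.} Extend both sums in Eq.~(\ref{Y}) to all sets that contain at least one check of $\gamma$, or of the line. The added sets are trees and cancel in pairs. By translation symmetry, the second sum becomes $L$ times a number independent of $L$. By the chain rule, the first becomes $\E[Z_L\ln Z_L]$, where
\[
Z_L=\sum_{\sigma}\prod_{i\in\mathbb Z/L}\frac{1+x_i\sigma_i}2\,(1+b_i\sigma_i\sigma_{i+1})=\Tr\prod_{i=1}^L\begin{pmatrix}1&x_ib_i\\x_i&b_i\end{pmatrix}.
\]
Here $x_i$ is the magnetization of a bit with $C-2$ attached checks, and $b_i$ is $t$ times a product of $K-2$ copies of $\mu$. All these variables are independent and symmetric. They satisfy
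\[
|x|\le\theta_1,\quad \E x^2=q+o(1),\quad \E x^4=r+o(1),\quad |b|\le\beta:=\theta_1^{K-2},\quad v:=\E b^2=(1+o(1))t^2q^{K-2}.
\]
Since $\Gamma_L\to0$ as $L\to\infty$, it equals $\E[Z_L\ln Z_L]$ minus its asymptotically linear part.

\emph{A trace formula.} One matrix sends the column $(1,u)$ to $z(u)(1,F(u))$, where
\[
z(u)=1+xbu,\qquad F(u)=\frac{x+bu}{1+xbu}.
\]
The map $F$ sends the closed unit disc into its interior, and $|F'|\le4|b|$ there. Let $\omega$ and $\mathcal F$ be the corresponding functions for the whole product. Let $u_*$ be the unique fixed point of $\mathcal F$ in the disc, and put $\chi=\mathcal F'(u_*)$. The eigenvalues of the product are $\omega(u_*)$ and $\omega(u_*)\chi$. Thus $Z_L=\omega(u_*)(1+\chi)$.

For complex $n$ near $1$ and $k=0,1,2$, define an operator on power series by
\[
\mathcal L_kf=\E\bigl[z^n(F')^k\,f\circ F\bigr].
\]
The entry of $\mathcal L_k$ in row $j$ and column $i$, in the basis of monomials, is
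\begin{equation}\label{entries}
\E[b^{j+k}]\cdot\E\Bigl\{[\zeta^j]\,(1-x^2)^k(1+x\zeta)^{n-2k}\Bigl(\frac{x+\zeta}{1+x\zeta}\Bigr)^i\Bigr\}.
\end{equation}
By Cauchy's estimate the second factor is $O(\zeta_0^{-j}\theta_2^i)$, for constants $\zeta_0>0$ and $\theta_2<1$. We use as norm the sum of the moduli of all entries. It is submultiplicative and bounds the trace. Independence and the residue theorem give a case of Ruelle's trace formula \cite{Ruelle}:
\[
\Tr\mathcal L_k^L=\E\oint_{|u|=1}\frac{\omega^n(\mathcal F')^k}{u-\mathcal F(u)}\frac{du}{2\pi i}=\E\frac{\omega(u_*)^n\chi^k}{1-\chi}.
\]
Expand $(1+\chi)^n(1-\chi)$ to second order in $\chi$ and use $\E|b|^3\le\beta v$. This gives
\begin{equation}\label{moment}
\E Z_L^n=\Tr\mathcal L_0^L+(n-1)\Tr\mathcal L_1^L+\frac{n(n-3)}2\Tr\mathcal L_2^L+O\bigl((c\beta v)^L\bigr).
\end{equation}

\emph{The leading eigenvalues.} We use a standard perturbation fact. Suppose that $X=X_0+O(\beta)$, where $X_0$ has rank one, bounded norm, and trace bounded away from zero. Then $X$ has a simple eigenvalue $\ell=\Tr X_0+O(\beta)$, analytic in any analytic parameter. Its spectral projection $P$ is within $O(\beta)$ of that of $X_0$. Hence $X(1-P)=O(\beta)$ and $\Tr X^L=\ell^L+O((c\beta)^L)$.

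By Eq.~(\ref{entries}), $\mathcal L_2/v$ is its row $j=0$ plus $O(\beta)$. That row has trace $\lambda+o(1)$. We call the resulting eigenvalue $\Lambda_2(n)=v(\lambda+o(1))$.

Similarly, $\mathcal L_1/v$ is its row $j=1$ plus $O(\beta)$. At $n=1$ that row has trace
\[
\E(1-x^2)(1-2x^2)=\lambda(1-\rho)+o(1).
\]

Finally, $\mathcal L_0=P_0+vV+O(\beta v)$. Here $P_0f=\E f(x)$ is a rank-one projection and $V$ is supported on row $j=2$. Let $\Lambda_0(n)$ be the eigenvalue near $1$, with spectral projection $P=P_0+O(v)$. Both $(1-P)P_0$ and $P_0(1-P)$ are $O(v)$, so $(1-P)P_0(1-P)=O(v^2)$. Consequently
\[
\mathcal L_0(1-P)/v=(1-P_0)V(1-P_0)+O(\beta).
\]
The main term has rank one and trace $V_{22}-V_{20}\E x^2$. It yields the eigenvalue
\[
\Lambda_1(n)=v\Bigl[1+2(n-2)q+\frac{(n-2)(n-3)}2r-\frac{n(n-1)}2q^2+o(1)\Bigr].
\]
The bracket is $\lambda+o(1)$ at $n=1$, so these estimates are uniform on a fixed small disc around $n=1$.

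In Eq.~(\ref{moment}) we may now replace $\Tr\mathcal L_0^L$ by $\Lambda_0^L+\Lambda_1^L$, and $\Tr\mathcal L_2^L$ by $\Lambda_2^L$. At $n=1$ we have $\E Z_L=1$ and $\mathcal L_01=1$. Hence $\Lambda_0(1)=1$, and $\Lambda_1(1)^L-\Lambda_2(1)^L=O((c\beta v)^L)$ for every $L$. This forces the exact equality $\Lambda_1(1)=\Lambda_2(1)=:\Lambda$. The number $\Lambda$ is real and positive.

\emph{Conclusion.} Differentiate at $n=1$, using Cauchy's estimate for the error terms. We have
\[
\Lambda_1'(1)-\Lambda_2'(1)=v\Bigl(2q-\frac{3r}2-\frac{q^2}2+o(1)\Bigr)=\Lambda\,(2\rho+\kappa+o(1)).
\]
After the linear part $L\Lambda_0'(1)$ is removed, what remains is
\[
\Gamma_L/\Lambda^L=(2\rho+\kappa+o(1))L-\frac12+\Tr(\mathcal L_1/\Lambda)^L,
\]
with $o(1)$ uniform in $L$. This proves Eq.~(\ref{Gamma}).

Suppose that $\rho\le2-\varepsilon$. Write $\mathcal L_1/\Lambda=X_0+O(\beta)$, where $X_0$ is a single row of trace $1-\rho'$ and $\rho'=\rho+o(1)$. There is a constant $\theta_3\in(1/2,1)$ with $|1-\rho'|\le\theta_3$, and so $\|X_0^j\|=O(\theta_3^j)$ for $j\geq1$. Expanding the $L$th power gives
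\[
\bigl|\Tr(\mathcal L_1/\Lambda)^L-(1-\rho')^L\bigr|\le c\bigl[(\theta_3+c\beta)^L-\theta_3^L\bigr]=O(\beta L).
\]
Since $|1-\rho'|\le1$, we have $(1-\rho')^L\ge1-L\rho'$. Thus $\Gamma_L/\Lambda^L\ge\frac12+(\rho-o(1))L\ge\frac12$.
\end{proof}

\subsection{Summation over all cycles}

Fix an integer $B$ with $\theta^{(1-\eta)B}\le\varepsilon^2$, and put $\eta'=\eta/(4B)$. Call a graph \emph{clean} if its checks have degree $K$, its bits have degree at most $K^5$, and any two checks share at most $\eta'K$ bits.

For a clean graph, let $N_*$ count the bits whose degree is not $C$. Let $n_2$ count the pairs of checks that share at least two bits. For $L\ge3$, let $n_L$ count the cycles of length $L$. Put
\[
\mathcal R=N_*\delta^{9/4}+\sum_{L\ge2}n_L\delta^{9L/8}.
\]

\begin{lemma}\label{sum}
For a clean graph with $M^\circ$ checks, the sum over bad sets in Eq.~(\ref{onesided}) is at most $\mathcal R$, and
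\begin{equation}\label{cyclesum}
\Bigl|\sum_{T\ {\rm good},\ |T|\ge3}\Phi(T)-M^\circ\sum_{n\ge3}d_n-\sum_{L\ge3}n_L\Gamma_L\Bigr|\le\mathcal R .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Bad sets.} A bad set $T$ has a subset $T'$ with more than $\eta K|T'|$ edges to shared bits. Repeatedly delete from $T'$ any check with at most $\eta K/2$ shared bits. Each deletion lowers the number of such edges by at most $\eta K$. So a nonempty set survives, in which every check has more than $\eta K/2$ shared bits.

Let $L$ be the length of a shortest cycle of $G[T]$. If $L=2$, cleanness gives a surviving check at least $2B$ neighbors. If $L\ge3$, the non-backtracking paths of $k=\lfloor(L-1)/2\rfloor$ steps from a surviving check end at distinct checks, and there are at least $(\eta K/2-1)^k$ of them. In both cases $|T|\ge BL$.

Charge $T$ to a shortest cycle, or to the pair of checks if $L=2$. The charge received by one cycle or pair is at most $\sum_{n\ge BL}(A\theta^{(1-\eta)K})^n\le(A\delta^2)^L$. This proves the first assertion.

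\emph{Cancellation.} We may treat each component of the graph separately. Let $X$ be the sum of $\Phi(\tilde T)$ over finite connected sets of at least three checks in the universal cover, up to deck transformations. The deck group is torsion-free, so it acts freely on these sets. With $\tilde a$ a fixed lift of $a$, this gives
\[
X=\sum_a\ \sum_{\tilde T\ni\tilde a,\ |\tilde T|\ge3}\Phi(\tilde T)/|\tilde T| .
\]
Consider the difference
\begin{equation}\label{diff}
\sum_{T\text{ good},\ |T|\ge3}\Phi(T)-X-\sum_{|\gamma|\ge3}Y_\gamma .
\end{equation}
Each term is indexed by a set of some size $n\ge3$, in $G$ or in a cover, and has an image $T$ in $G$. Its modulus is at most $(A\delta^{1-\eta})^n$. At most $\Delta^{O(n)}$ terms of size $n$ have an image that contains a given check.

If $G[T]$ is a tree, the only terms with image $T$ are $\Phi(T)$ and its single lift in $X$. They cancel.

Suppose that $G[T]$ has exactly one cycle $\gamma$, of length at least three. Exactly one connected set in $G_\gamma$ contains $\gamma$ and has image $T$. It is a copy of $T$ and cancels $\Phi(T)$. The terms of $X$ with image $T$ are the sets in the universal cover of $G[T]$ that project onto $T$, up to translation. These are also the terms with image $T$ in the second sum of Eq.~(\ref{Y}), so they cancel too.

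\emph{Remaining terms.} If the image contains a cycle of length two, we charge the term to that pair of checks. Each pair receives at most $(A\delta^{1-\eta})^3$.

Otherwise the image has at least two cycles, and the shortest has length $L\ge3$. It then contains either two cycles with at most one common vertex, or two vertices joined by three internally disjoint paths. In the first case $|T|\ge2L-1$. In the second, adding the lengths of the three cycles gives $2|T|+2\ge3L$. Since $|T|$ is an integer, both cases give $n\ge|T|\ge5L/4$. Each cycle of length $L$ therefore receives a charge of at most $(A\delta^{1-\eta})^{5L/4}$. As $\frac54(1-\eta)>\frac98$, the modulus of (\ref{diff}) is at most $\sum_{L\ge2}n_L\delta^{9L/8}$.

Finally, replace $X$ and the $Y_\gamma$ by their values for regular degrees. The terms of size $n$ attached to a check or cycle change only if it lies within distance $n$ of a bit whose degree is not $C$. Each such bit affects at most $\Delta^{O(n)}$ terms of size $n\ge3$. The total change is at most $N_*(A\delta^{1-\eta})^3\le N_*\delta^{9/4}$.
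\end{proof}

\subsection{Irregular and dense graphs}

For two checks of degree $K$ that share $j$ bits, write $\Phi_j=\Phi(\{a,b\})=I(J_a;J_b\mid m)$.

\begin{lemma}\label{clean}
We have $c\delta^2\le\Phi_1=O(\delta^2)$, and $\Phi_j\ge j\Phi_1+c\delta^2$ for $2\le j\le K$. From any code obeying Eq.~(\ref{class}) one can delete some number $M_*$ of checks to obtain a clean graph $G^\circ$ with
\[
D(G)\ge D(G^\circ)+M_*(d_1+K^4\delta^2).
\]
\end{lemma}

\begin{proof}
Let $c_{ab}$ be the covariance of $J_a$ and $J_b$ given $m$. For checks of degree $K$ with overlap $j\geq1$, direct calculation gives
\begin{equation}\label{cov}
\E c_{ab}^2=t^4q^{2K-2j}\bigl[(1-q^j)^2+r^j-q^{2j}\bigr]\ge t^4q^{2K-2}\bigl[j\lambda+j(j-1)(1-q)^2\bigr].
\end{equation}
We used $1-q^j\ge jq^{j-1}(1-q)$ and $r^j-q^{2j}\ge jq^{2j-2}(r-q^2)$.

Suppose that the conditional covariance matrix of $J_U$ always has operator norm at most $\Theta$. Pinsker's inequality followed by the Cauchy--Schwarz inequality gives
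\begin{equation}\label{pinsker}
I(J_a;J_U\mid m)\ge\frac12\E\operatorname{Var}\bigl(\E[J_a\mid J_U,m]\bigm|m\bigr)\ge\frac1{2\Theta}\sum_{b\in U}\E c_{ab}^2 .
\end{equation}
For a single $b$ we can take $\Theta=1$. When $j=1$, the joint density of $J_a,J_b$ and its marginals are uniformly $1+o(1)$. A second-order expansion then gives $\Phi_1=(\frac12+o(1))\E c_{ab}^2$. The assertions about $\Phi_j$ follow from Eq.~(\ref{cov}).

Deleting a check $a$ of degree $k$ lowers $D$ by $D_k+I(J_a;J_{\rm rest}\mid m)$, where $D_k=\E\varphi(tm_1\cdots m_k)$ and $D_K=d_1$. We delete in three rounds.

First, delete all checks whose degree is not $K$. The series for $\varphi$ shows that $D_k$ is decreasing and convex, with second difference at least $c\delta$ at $k=K$. Hence
\[
D_k\ge d_1-\tfrac12(D_{K-1}-D_{K+1})(k-K)+c\delta|k-K| .
\]
By Eq.~(\ref{class}), the sum of $k-K$ over the deleted checks is at most zero. So the average decrease in this round is at least $d_1+c\delta$.

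Second, while two checks share more than $\eta'K$ bits, delete one of them. By the equality in Eq.~(\ref{cov}) and by Eq.~(\ref{pinsker}), each deletion lowers $D$ by at least $d_1+c\delta^2q^{-2\eta'K}$.

Third, while a bit has degree above $K^5$, delete one of its checks. Apply Eq.~(\ref{pinsker}) to $K^5$ of its other checks. Their mutual covariances are now at most $\theta^K$ in modulus, so $\Theta=2$ is allowed. Each deletion lowers $D$ by at least $d_1+cK^5\delta^2$.

In every round the excess over $d_1$ is at least $K^4\delta^2$ per deleted check.
\end{proof}

\subsection{Exactness on the two ensembles}

For either ensemble, define
\[
s=s_0-\frac CK\varphi(t)+\lim_{N\to\infty}\frac{\E\Sigma(G)}N .
\]
The limit exists by Lemma~\ref{cluster}, because the neighborhoods in $G$ converge to trees of blocks. With high probability $G$ is clean and has only $o(N)$ unplanted cycles of each fixed length. So $s=\scav$ for the random ensemble. For the ring ensemble we write $s=\sring$. There are $N/[L(K-1)]$ planted rings, and Lemma~\ref{sum} gives
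\begin{equation}\label{sring}
\sring=\scav+\frac{\Gamma_L+O(\delta^{9L/8})}{L(K-1)} .
\end{equation}

\begin{lemma}\label{exact}
In either ensemble, $S(G)/N\to s$ in probability if one of the following holds:
\begin{enumerate}
\item[(a)] $s_0-(C/K)\varphi(t)\ge\varepsilon$;
\item[(b)] $p'=0$, $C\ge\varepsilon K$ and $s\ge0$.
\end{enumerate}
If $C\ge\varepsilon K$, the Gallager code has minimum distance at least $\alpha N$ with high probability, for some $\alpha=\alpha(\varepsilon)>0$.
\end{lemma}

\begin{proof}
We may drop the conditioning on repeated bits. The checks with a repeated bit are bounded in number on average, and we omit them from $\Sigma$. Add the $M'$ random checks one at a time, each on uniformly chosen free sockets. Let $G_\nu$ be the graph after $\nu$ steps, and take $\nu=\lfloor\tau M'\rfloor$ with $\tau<1$. The word ``data'' refers to the graph and all its observations.

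\emph{Step 1: the entropy increments.} If $a$ is the next check, then
\begin{equation}\label{incr}
\E S(G_\nu)-\E S(G_{\nu+1})=\varphi(t)-\E\varphi\Bigl(t\,\E\Bigl[\prod_{i\in\partial a}\xi_i\Bigm|\text{data}\Bigr]\Bigr).
\end{equation}
For a law $\pi$ on $[0,1]$, define $\mathcal T\pi$ as follows. Take a block with its observations, and choose one of its sockets uniformly. To each other socket, independently with probability $\tau$, attach a check whose remaining bits have independent absolute magnetizations of law $\pi$. Then $\mathcal T\pi$ is the law of the absolute magnetization at the chosen socket. Define $\bar{\mathcal T}\pi$ in the same way, but allow a check at the chosen socket too. Both maps are weakly continuous.

Let $\pi_0$ be the point mass at zero and $\pi_k=\mathcal T^k\pi_0$. By martingale convergence, $\pi_k$ tends to a limit $\pi_\infty$. Put
\[
e(\tau)=\int\varphi(t\mu_1\cdots\mu_K)\,d\pi_\infty^{\otimes K}.
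\]
Apply $D=\sum\Phi$ to a large neighborhood of $a$, with and without $a$. This shows that $e(\tau)$ is the limit of $\E[\Sigma(G_{\nu+1})-\Sigma(G_\nu)]$. In particular, $e(\tau)=o(1)$.

By Jensen's inequality, the last expectation in Eq.~(\ref{incr}) is at least $e(\tau)-o_N(1)$. Since $D(G_0)=\Sigma(G_0)$, summation gives
\begin{equation}\label{lower}
\frac{\E S(G_\nu)}N\ge s+\frac{M'}N\int_\tau^1[\varphi(t)-e(u)]\,du-o_N(1).
\end{equation}
Exchanging two sockets changes $S(G_\nu)$ by a bounded amount, so $S(G_\nu)/N$ concentrates by Azuma's inequality. It therefore suffices to show that the last expectation in Eq.~(\ref{incr}) is at most $e(\tau)+o_N(1)$.

For this we use pinning \cite{Pinning,CKPZ}. Reveal $\xi$ at $\ell$ independent uniform positions, with $\ell$ uniform among the nonnegative integers below $\sqrt N$. This can only increase the expectation in question. Let $a_\ell\in[0,\ln 2]$ be the mean conditional entropy of a random bit after $\ell$ revelations. For $k$ random bits, the mean relative entropy between their joint posterior and the product of its marginals is $\sum_{j<k}(a_\ell-a_{\ell+j})$. Its average over $\ell$ is $O(k^2/\sqrt N)$, by telescoping. So any fixed number of random bits are asymptotically independent under the posterior. The same holds for bits at random free sockets, since these are a positive fraction of all sockets. From now on the data include the revealed bits, and $\mu_i=\E[\xi_i\mid\text{data}]$.

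\emph{Step 2: two posterior samples are far apart.} Without pinning and for a given graph, $-\ln P(\xi\mid\text{data})$ is a function of the independent channel noises with bounded differences. It therefore concentrates around $S(G_\nu)$. Pinning changes it by $o(N)$ with high probability. Hence a posterior sample has, with high probability, posterior weight at most $e^{-\E S(G_\nu)+o(N)}$.

In case (a), Eq.~(\ref{SD}) gives $\E S(G_\nu)\ge\varepsilon N$. In case (b), Eq.~(\ref{lower}) gives $\E S(G_\nu)\ge c(1-\tau)N-o(N)$. A Hamming ball of radius $\alpha N$ has at most $e^{Nh(\alpha)}$ points. So for small $\alpha(\varepsilon)$, two samples are at distance at least $\alpha N$ with high probability in case (a), and in case (b) when $\tau\le1/2$.

Consider case (b) with $\tau>1/2$. The set on which two samples differ meets every check evenly. Fix a set of $wN$ bits, with $w\le\alpha$. It owns a fraction $y\in[w/2,2w]$ of the $KM'$ sockets. Let $P_y$ be the probability that it meets the first $\nu$ random checks evenly. Comparing with independently marked sockets gives
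\[
P_y\le(KM'+1)\Bigl(\frac{1+(1-2y)^K}2\Bigr)^\nu\le(KM'+1)\,e^{-cN\min(Ky,1)} .
\]
For small $\alpha$ and large $K$, a union bound excludes all such sets with $y\ge K^{-3}$.

For smaller $y$ we use a generating function. The even part of $(1+x)^K$ is at most $e^{K^2x^2/2}$, so for every $x>0$,
\[
P_y\le\exp\Bigl\{KM'\Bigl[\frac{Kx^2}2+\Bigl(1-\frac\nu{M'}\Bigr)x+y\ln\frac yx\Bigr]\Bigr\}.
\]
Take $x=y^{2/3}$. For $(1-\tau)^3\le y\le K^{-3}$ this gives $P_y\le(2w)^{CwN/8}$. There are at most $(e/w)^{wN}$ sets of each size, so these sets are excluded as well. The same computation with $\tau=1$ proves the assertion on the minimum distance.

Thus two samples within distance $\alpha N$ are in fact within distance $2u^3N$, where $u=\min(1-\tau,1/K)$. The corresponding ball has exponent $h(2u^3)=o(1)\,(1-\tau)$, which is smaller than the entropy per bit. So the samples are at distance at least $\alpha N$ in this case too. In all cases, with high probability,
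\begin{equation}\label{overlap}
\frac1N\sum_i\mu_i^2\le1-2\alpha+o_N(1).
\end{equation}

\emph{Step 3: the cavity equation.} Consider the empirical laws of $|\mu_i|$ over the free sockets and over all sockets. Pass to a subsequence on which this pair converges in distribution to a possibly random pair $(\pi,\bar\pi)$.

Choose a socket uniformly, and remove its block together with the random checks attached to it. With high probability no revealed bit lies in the block and no random check meets it twice. Given which of its sockets were occupied, the rest is a system of the same kind with one block fewer. The removed checks end on uniformly chosen free sockets of that system, and the bits there are asymptotically independent by pinning. So the magnetization at the chosen socket is generated by the rule that defines $\mathcal T$ and $\bar{\mathcal T}$, with inputs from the empirical law of the smaller system.

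Restoring the block does not change the limiting empirical laws. Its wiring and biases carry no information about the other bits, and its couplings form an observation $V$ with a bounded number $k$ of values. Applying the Cauchy--Schwarz inequality to each value of $V$, under the posterior of the smaller system, gives
\[
\E\,\frac1N\sum_i\bigl|\E[\xi_i\mid V]-\E\xi_i\bigr|\le k\Bigl(\frac1{N^2}\sum_{i,j}|\operatorname{Cov}(\xi_i,\xi_j)|\Bigr)^{1/2}.
\]
By pinning, the right side tends to zero in probability. Also, the occupation patterns of the blocks have deterministic limiting frequencies. The pattern of the chosen block is therefore asymptotically independent of the empirical laws.

It follows that, for all bounded continuous $F$ and $g$,
\[
\E\Bigl[F(\pi,\bar\pi)\int g\,d(\pi-\mathcal T\pi)\Bigr]=\E\Bigl[F(\pi,\bar\pi)\int g\,d(\bar\pi-\bar{\mathcal T}\pi)\Bigr]=0 .
\]
Hence $\pi=\mathcal T\pi$ and $\bar\pi=\bar{\mathcal T}\pi$ almost surely. An extra observation cannot decrease the second moment of a magnetization, and every bit has between $C/2$ and $C$ sockets. So Eq.~(\ref{overlap}) gives
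\[
\int\mu^2d\pi\le\int\mu^2d\bar\pi\le1-\alpha .
\]

\emph{Step 4: uniqueness.} We use a contraction familiar from density evolution at large degree \cite{KRU}. Write $I(\pi)=\int\varphi\,d\pi$. Since $\pi=\mathcal T^k\pi$, the channel $\pi_k$ is a degraded version of $\pi$. Each even moment of $\pi_k$ is thus at most that of $\pi$, which is at most $1-\alpha$.

By the series for $\varphi$, upgrading the inputs of a check from $\pi_k$ to $\pi$ increases the information in its message by at most $K(1-\alpha)^{K-2}[I(\pi)-I(\pi_k)]$. Given the bit that it enters, a message is independent of everything else at the block. Upgrading it therefore increases the information about any bit of the block by no more than this amount. A block has at most $LKC$ sockets, with $L=1$ for the random ensemble. Hence
\[
I(\pi)-I(\pi_{k+1})\le LK^2C(1-\alpha)^{K-2}\,[I(\pi)-I(\pi_k)] .
\]
The prefactor is below one for large $K$, so $\pi=\pi_\infty$. The bits of the next check are asymptotically independent, and thus the pinned version of the last expectation in Eq.~(\ref{incr}) tends to $e(\tau)$.
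\end{proof}

\section{Results and Discussions}\label{sec:results}

\subsection{Sourlas codes with an initial bias}

\begin{theorem}\label{opt}
Assume Eq.~(\ref{assume}) and $\rho\le2-\varepsilon$. For every $N$, every code with $M=NC/K$ checks and at most $NC$ edges satisfies
\[
S(G)\ge N\scav .
\]
Under condition (a) or (b) of Lemma~\ref{exact}, random regular codes attain this bound up to $o(N)$. Any sequence that attains it up to $o(N)$ becomes locally tree-like after $o(N)$ checks are deleted, with all checks of degree $K$ and all but $o(N)$ bits of degree $C$.
\end{theorem}

\begin{proof}
Let $G^\circ$ be the clean graph of Lemma~\ref{clean}, with bit degrees $C_i$. The counts $N_*$ and $n_L$ refer to $G^\circ$. By Lemma~\ref{clean}, its pairs of checks contribute at least $\Phi_1\sum_i\binom{C_i}2+c\delta^2n_2$ to $\Sigma(G^\circ)$. Since $\sum_i(C_i-C)=-KM_*$,
\[
\sum_i\binom{C_i}2=N\binom C2-\Bigl(C-\frac12\Bigr)KM_*+\frac12\sum_i(C_i-C)^2 .
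\]
Also $\Phi_1N\binom C2=Md_2$, and $\sum_i(C_i-C)^2\ge N_*$.

Compare with $Md$. Each deleted check loses at most $CK\Phi_1+\sum_{n\ge3}|d_n|=O(K^3\delta^2)$, and it gains $K^4\delta^2$ by Lemma~\ref{clean}. Combining Lemmas~\ref{cluster}, \ref{sum} and \ref{clean}, we obtain for any value of $\rho$
\begin{equation}\label{master}
S(G)-N\scav\ge c\delta^2(M_*+N_*+n_2)+\sum_{L\ge3}n_L\bigl(\Gamma_L-2\delta^{9L/8}\bigr).
\end{equation}
If $\rho\le2-\varepsilon$, Lemma~\ref{ring} and $\Lambda\ge c\delta$ give $\Gamma_L-2\delta^{9L/8}\ge\Lambda^L/4$ for all $L\ge3$. Every coefficient in Eq.~(\ref{master}) is then positive. This proves the first and last assertions. The second is Lemma~\ref{exact}.
\end{proof}

\begin{theorem}\label{better}
Assume Eq.~(\ref{assume}) and $\rho\ge2+\varepsilon$. There is an odd $L=L(\varepsilon)$ for which
\[
\sring\le\scav-c\,\delta^L/K .
\]
Under condition (a) or (b) of Lemma~\ref{exact}, the regular codes of the ring ensemble have $S(G)/N\to\sring$ in probability. Every locally tree-like sequence of regular codes has $\liminf S(G)/N\ge\scav$.
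\end{theorem}

\begin{proof}
For odd $L$ we have $(1-\rho)^L\le-(1+\varepsilon)^L$, while $2\rho+\kappa$ is bounded. We can therefore fix an odd $L$ for which the bracket in Eq.~(\ref{Gamma}) is below $-1$. Equation~(\ref{sring}) and Lemma~\ref{exact} give the first two assertions.

For a locally tree-like regular sequence, $M_*$, $N_*$ and the number of cycles of each fixed length are $o(N)$. The cycles of length $\ell$ contribute at most $M(A\delta^{1-\eta})^\ell$ in modulus to Eq.~(\ref{master}), and these bounds are summable. So the right side of Eq.~(\ref{master}) is $o(N)$.
\end{proof}

On the BSC, $q=(1-2p)^2$, $\kappa=0$ and $\rho=q/(1-q)$. Thus $\rho>2$ exactly when
\[
p<p_*=\frac12\Bigl(1-\sqrt{\frac23}\Bigr)\approx0.09175 .
\]
For the irregular Sourlas code with $p'=p$, condition (a) says that its rate $K/(K+C)$ exceeds the capacity by a fixed margin. In that regime and for large $K$, the random graph asymptotically conveys the most information about the message if $p>p_*$. It does not if $p<p_*$.

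The change of sign can be checked by hand for $L=3$. On the BSC, expand $Z\ln Z$ and extract the coefficient of $b_1^2b_2^2b_3^2$. For a ring of three checks it is
\[
\tfrac12-3q^2+q^3+\tfrac{15}2q^4-9q^5+3q^6,
\]
and for an open chain of three checks it is $\frac12q^2(1-q)^4$. A ring takes the place of three chains, and the difference is
\[
\tfrac12(1-q)^3(1+3q-3q^2-3q^3).
\]
This agrees with Eq.~(\ref{Gamma}) and is negative for $p\le0.054$.

Soft outputs can remove the effect. On a Gaussian channel, $m=\tanh x$, where $x$ has density proportional to $W(x)\cosh x$ for a centered Gaussian density $W$. Integration by parts gives
\[
\lambda(1-\rho)=\E(1-m^2)(1-2m^2)\propto-\int W\,(\operatorname{sech})''\,dx=\int W'\,(\operatorname{sech})'\,dx>0 .
\]
By continuity of the moments, every sufficiently fine finite symmetric quantization of this channel has $\rho<2$. Theorem~\ref{opt} then applies, with $K_0$ depending on the noise level and the quantizer. Hard decisions on the same channel fall under Theorem~\ref{better} once the noise is weak.

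\subsection{Gallager codes}

Let $p_{\rm Sh}(R)<1/2$ be the solution of $h(p)=(1-R)\ln2$, and define
\[
R_*=1-h(p_*)/\ln2\approx0.5577 .
\]

\begin{theorem}\label{gallager}
Let $\mathcal I$ be a compact subset of $(0,1)\setminus\{R_*\}$. Let $K\ge K_0(\mathcal I)$ and $C$ be integers with $R=1-C/K\in\mathcal I$. Consider Gallager codes on the BSC. Then $\scav(p)$ has a unique zero $p_{\rm cav}$ near $p_{\rm Sh}(R)$. For $p<p_{\rm cav}$, random regular codes have vanishing block error probability under maximum likelihood decoding. Moreover:
\begin{enumerate}
\item[(i)] If $R<R_*$ and $p_{\rm cav}<p\le1/2$, the bit error rate is bounded away from zero, uniformly over all $N$, all decoders, and all parity-check matrices with $(1-R)N$ rows, $N$ columns and at most $NC$ ones.
\item[(ii)] If $R>R_*$, there is $p_{\rm ring}>p_{\rm cav}$ such that the regular codes of a ring ensemble have vanishing block error probability under maximum likelihood decoding for every $p<p_{\rm ring}$. For $p_{\rm cav}<p\le1/2$, every locally tree-like sequence of regular codes has a bit error rate that is asymptotically bounded away from zero.
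\end{enumerate}
\end{theorem}

\begin{proof}
Choose $\varepsilon$ so that Eq.~(\ref{assume}), $C\ge\varepsilon K$ and $|\rho-2|\ge\varepsilon$ hold on an interval of fixed width around $p_{\rm Sh}(R)$, for all $R\in\mathcal I$. We also require $1-2p\le\theta-\varepsilon$ there.

On the BSC the signs of the $m_i$ can be absorbed into $J$. By Eq.~(\ref{sup}), $\Phi(T)$ for a good set is then analytic in $1-2p$ on the disc of radius $\theta$, and bounded by $(A\theta^{(1-\eta)K})^{|T|}$. So on our interval both $\scav$ and $\sring$ equal $h(p)-(1-R)\ln2$ plus a function that is $o(1)$ together with its derivative. Each is strictly increasing and has one zero. We call these zeros $p_{\rm cav}$ and $p_{\rm ring}$. If $R>R_*$, Theorem~\ref{better} gives $p_{\rm ring}>p_{\rm cav}$.

Fano's inequality gives $h(P_b)\ge S(G)/N$ for the bit error rate $P_b$, and $S(G)$ is nondecreasing in $p$. The two lower bounds on the error rate therefore follow from Theorems~\ref{opt} and \ref{better}.

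It remains to prove reliable decoding. Let $p_0$ be the zero of $s$ for either ensemble. By Lemma~\ref{exact}, with high probability the code has distance at least $\alpha N$, and $S(G)=o(N)$ at $p_0$. We conclude with an isoperimetric argument in the spirit of Refs.~\cite{TZ,PSW}.

At $p_0$, maximum likelihood decoding succeeds with probability at least $e^{-S(G)}=e^{-o(N)}$, by Jensen's inequality. So the error patterns of minimum weight in their coset have total probability $e^{-o(N)}$. By the bounded differences inequality, the error set $E_0$ at $p_0$ is with high probability within distance $o(N)$ of such a pattern. Hence
\begin{equation}\label{margin}
|E_0\cap x|\le|x|/2+o(N)\quad\text{simultaneously for all codewords }x .
\end{equation}
For $p<p_0$, generate $E_0$ from the error set $E$ at $p$ by adding each other position with probability $u=(p_0-p)/(1-p)$. If decoding fails at $p$, some nonzero codeword $x$, determined by $E$, has $|E\cap x|\ge|x|/2$. With high conditional probability, $|E_0\cap x|\ge(1+u)|x|/2-o(N)$. Since $|x|\ge\alpha N$, this contradicts Eq.~(\ref{margin}). So the probability of failure tends to zero.
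\end{proof}

By the calculation for $L=3$ above, cycles of six edges already suffice in part (ii) when $R\ge0.7$. The gap $p_{\rm Sh}-p_{\rm cav}$ is of order $(1-2p_{\rm Sh})^{2K}$. By Eq.~(\ref{sring}), the gain $p_{\rm ring}-p_{\rm cav}$ is of order $(1-2p_{\rm Sh})^{2KL}/K$. The construction therefore settles the question of optimality, but it offers no practical advantage at these degrees.

\section{Conclusions and Future Perspectives}\label{sec:con}

We have compared the high-noise cavity solution with all codes of the same size and density, for large integer degrees and bounded initial biases. For $\rho<2$, irregularity and cycles only add entropy, and the cavity formula is a lower bound for every graph. For $\rho>2$, suitable odd cycles remove entropy. For Gallager codes of large degree on the BSC, the random regular construction has exactly the optimal threshold below the rate $R_*$ and a strictly suboptimal one above it.

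Several questions remain open. We have not estimated $K_0$, and the proofs do not reach the values $K=2,3$ studied in Ref.~\cite{HZ}. They do not cover $\rho=2$, unbounded log-likelihood ratios, or the optimal error floor in the low-noise phase when $p'>0$. For $\rho>2$ we have shown that the optimal graph is not locally tree-like, but we have not identified it. Equation~(\ref{master}) suggests that it solves an extremal problem for cycle counts, in which sufficiently long odd cycles are rewarded and even cycles are penalized.

\end{document}
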